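# Stabilizing Off-Policy TD Learning without Density Ratios via Selective Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy value prediction with $k$ linear features. Distribution corrections try to stabilize temporal difference (TD) learning by estimating a ratio of state densities. Their guarantees typically assume that the ratio is modelled well, or that the corrected update is stable. We show that neither assumption is needed. A test on one $k\times k$ matrix decides which transitions to skip, and unweighted TD(0) is run on the rest. The iterates remain bounded on every data stream. For every ergodic behaviour policy that covers the target's actions, on a general state space, a positive fraction of the transitions is kept and the iterates converge almost surely. The limiting error is at most $2(1+\eta)/(1-\gamma)$ times the best uniform approximation error, for any chosen $\eta>0$.

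Under pushforward concentrability $C$, the test keeps one transition in $\tilde O(C)$, whatever the dimension or the number of states. Least-squares TD on the kept transitions then costs $O(k^2)$ per step. With other parameters fixed, it estimates a realizable value function to accuracy $\epsilon$ from $\tilde O(C(1-\gamma)^{-3}\epsilon^{-2})$ samples. For independent transitions, this rate is optimal up to a logarithm, and the approximation factor is optimal as $\gamma\to1$.

## 1 Introduction

In reinforcement learning, an agent must often predict the value of a target policy from data collected by a different behaviour policy. Linear TD learning converges when the two policies agree (Tsitsiklis & Van Roy, 1997) and can diverge when they do not (Baird, 1995). This interaction of function approximation, bootstrapping and off-policy data is called the deadly triad. One-step importance sampling does not remove it, because states are still updated with the wrong frequencies.

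Sowmya et al. correct these frequencies directly. They fit a mixture $h$ to the behaviour policy's stationary distribution and multiply each update by $q/h$, where $q$ is a design distribution chosen by the user. Their convergence theorem assumes that the corrected update matrix is Hurwitz, and their error constant grows as its stability margin shrinks. The assumption can fail on two states even when $h$ is exact (Section 4.1). They close by asking whether a state-distribution correction can alleviate the deadly triad.

In this paper, we answer that question for linear prediction. A stabilizing correction can always be produced online, with weights in $\{0,1\}$ and without estimating any density. We prove the following.

- The iterates are bounded on every stream, including the stream generated by Q-learning (Theorem 1).
- On ergodic data they converge, with an approximation factor that does not depend on the behaviour policy or the features (Theorem 2).
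- Under pushforward concentrability, the cost of skipping is independent of the dimension and the number of states (Theorem 3). This gives our main finite-sample guarantee (Theorem 4), complemented by lower bounds (Theorem 6).
- With a richer statistic, the same rule recovers the target policy's discounted state distribution exactly (Theorem 5).

On-policy TD is stable because the states from which it bootstraps are themselves updated later. For linear features, it suffices that the two sets of states have matching second moments. We record the mismatch in a matrix $Z$. After bootstrapping from a state $s'$, it is then essentially enough to wait for a state that scores at least as high as $s'$ on the single function $\phi^\top Z\phi$. The waiting time is governed by a rank, so it does not deteriorate with the dimension.

Earlier methods need more. Ratio estimators (Hallak & Mannor, 2017; Liu et al., 2018) need an adequate model of the ratio. The recent guarantees of van der Laan & Kallus (2026a,b) dispense with Bellman completeness but still depend on the approximation error of that model. Emphatic TD (Sutton et al., 2016) needs no model, but its weights can have infinite variance. Gradient TD (Sutton et al., 2009) and least-squares TD target the uncorrected fixed point. That point can be arbitrarily poor (Kolter, 2011), and sample bounds for it involve the inverse TD matrix (Amortila et al., 2026). Under pushforward concentrability and realizability alone, the published guarantees are those of Xie & Jiang (2021) and Jia et al. (2024). They cover general function classes, but scale as $C^2\epsilon^{-4}$ and enumerate pairs of candidate functions, exponentially many for a linear class. The work closest in aim is that of Kolter (2011) and Roderick et al. (2023), who reweight data to satisfy a matrix inequality. They do so through per-state optimization or an auxiliary function approximator.

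We borrow several ideas. The norm argument behind our test is that of approachability (Blackwell, 1956) and herding (Welling, 2009), and skipping samples to reduce discrepancy is known as online thinning (Dwivedi et al., 2019). Fonteneau et al. (2010) and Mandel et al. (2016) join logged transitions at nearby or identical states, at a cost that grows with the size of the state space. The constant $2/(1-\gamma)$ appears in Amortila et al. (2023) for aliased states and a model-based estimator. We also use renovating events (Borovkov, 1998) and the total-variance argument of Azar et al. (2013).

## 2 Background

Consider a Markov decision process with a standard Borel state space $S$, finitely many actions, and possibly random rewards in $[-1,1]$. Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. The target policy $\pi$ has transition kernel $P_\pi$ and mean reward $R_\pi$. Its value function satisfies $V_\pi=R_\pi+\gamma P_\pi V_\pi$ and $|V_\pi|\le H$.

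Given features $\phi:S\to\mathbb R^k$, write $\Phi x$ for the function $\phi(\cdot)^\top x$. For a distribution $d$, let $\|\cdot\|_d$ be the $L^2(d)$ norm. The TD fixed point $x_d$ is the solution, when unique, of

$$\mathbb E_d\big[\phi\,(R_\pi+\gamma P_\pi\Phi x-\Phi x)\big]=0. \tag{1}$$

**Assumption 1** (Ergodic Behaviour). *The transitions $(s_t,a_t,r_t,s_t')$ form a stationary ergodic sequence with $s_t\sim\nu_b$. Given $s_t$ and the earlier transitions, $a_t\sim\pi_b(\cdot\mid s_t)$ and $(r_t,s'_t)$ is drawn from the environment. The law of $s_t'$ is absolutely continuous with respect to $\nu_b$.*

This covers a single trajectory, where $s_t'=s_{t+1}$, and also independent transitions. For a finite irreducible chain, our almost sure statements hold from every initial distribution, by absolute continuity.

**Assumption 2** (Features and Design). *The design distribution $q$ can be sampled and satisfies $q\ll\nu_b$. Moreover, $\mathbb E_q[\phi\phi^\top]=I$ and $\|\phi(s)\|\le B$ for all $s$.*

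For bounded features that are linearly independent under $q$, the normalization is a change of basis. It gives $\|\Phi x\|_q=\|x\|$ and $B^2\ge k$. On a finite state space, an optimal design attains $B^2=k$ (Kiefer & Wolfowitz, 1960).

**Assumption 3** (Action Coverage). *For a known $\bar\rho$, we have $\pi(a\mid s)\le\bar\rho\,\pi_b(a\mid s)$ for all $s,a$.*

Write $\rho_t=\pi(a_t\mid s_t)/\pi_b(a_t\mid s_t)$. Let $w^*$ attain the approximation error

$$\varepsilon_\infty=\min_w\ \sup_s|V_\pi(s)-\phi(s)^\top w|\le H.$$

Fix a tolerance $\eta\in(0,1/2]$. For a distribution of feature pairs $(\phi,\phi')$, put

$$\Sigma=\mathbb E[\phi\phi^\top],\qquad \Sigma'=\mathbb E[\phi'\phi'^\top],\qquad \Lambda=\mathbb E[\phi(\phi-\gamma\phi')^\top].$$

Hats denote the same quantities for an empirical distribution. We call the distribution **balanced** if

$$\Sigma-\gamma\Sigma'\succeq(1-\eta)(1-\gamma)I. \tag{2}$$

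**Lemma 1.** *Suppose the distribution is balanced, and let $b$ be a square-integrable random variable on the same space. Then, for every $v\in\mathbb R^k$,*

$$2v^\top\big(\mathbb E[b\phi]-\Lambda v\big)\le H\,\mathbb E[b^2]-\frac{1-\eta}{H}\|v\|^2. \tag{3}$$

*Consequently $\Lambda$ is positive definite, $\|\Lambda^{-1}\|_{\rm op}\le4H$, and*

$$\|\Lambda^{-1}\mathbb E[b\phi]\|\le(1+\eta)H\sqrt{\mathbb E[b^2]}. \tag{4}$$

*Proof.* Let $f=v^\top\phi$ and $f'=v^\top\phi'$. Pointwise,

$$2f(f-\gamma f')\ge(1-\gamma)f^2+(f^2-\gamma f'^2),\qquad 2bf\le Hb^2+(1-\gamma)f^2.$$

Subtracting, taking expectations and using (2) gives (3). With $b=0$ we obtain $v^\top\Lambda v\ge\|v\|^2/(4H)$. With $v=\Lambda^{-1}\mathbb E[b\phi]$ the left side of (3) vanishes. This gives (4), since $(1-\eta)^{-1/2}\le1+\eta$. ∎

The next lemma is deterministic. For a sequence $(\phi_j,r_{(j)},\phi_j')$ with $\|\phi_j\|,\|\phi'_j\|\le B$ and $|r_{(j)}|\le1$, and for any $\beta>0$, the TD(0) recursion is

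$$x_j=x_{j-1}+\frac{\beta}{j}\,\delta_j(x_{j-1})\,\phi_j,\qquad \delta_j(x)=r_{(j)}+\gamma\phi_j'^\top x-\phi_j^\top x. \tag{5}$$

We say that the sequence has **balanced windows** if, for every $h\in(0,1)$ and all large $m$, the empirical distribution over $m<j\le\lceil(1+h)m\rceil$ is balanced.

**Lemma 2.** *Suppose the sequence has balanced windows. Let $w$ satisfy $\delta_j(w)=b_j+\xi_j$, where $|b_j|\le\bar b$ and $J^{-1}\sum_{j\le J}\xi_j\phi_j\to0$. Then*

$$\limsup_j\|x_j-w\|\le(1+\eta)H\bar b.$$

*Proof.* Put $v_j=x_j-w$, $m'=\lceil(1+h)m\rceil$ and $h_m=(m'-m)/m$. For large $m$ we have $h\le h_m\le2h$. Below, $c$ denotes constants independent of $h$ and $m$.

Within the window, $\|v_j-v_{j-1}\|\le c(1+\|v_{j-1}\|)/m$. Hence

$$\|v_j-v_m\|\le ch(1+\|v_m\|),\qquad m\le j\le m'. \tag{6}$$

Sum (5) over the window, replacing $v_{j-1}$ by $v_m$ and $1/j$ by $1/m$. By (6), these replacements cost at most $ch^2(1+\|v_m\|)$. The term $m^{-1}\sum_{m<j\le m'}\xi_j\phi_j$ tends to zero, so its norm is at most $h^2$ for large $m$. Therefore

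$$\big\|v_{m'}-v_m-\beta h_m\big(\hat{\mathbb E}[b\phi]-\hat\Lambda v_m\big)\big\|\le ch^2(1+\|v_m\|).$$

Expanding $\|v_{m'}\|^2$ and applying (3) gives

$$\|v_{m'}\|^2\le\|v_m\|^2+\beta h_m\Big[H\bar b^2+ch-\Big(\frac{1-\eta}{H}-ch\Big)\|v_m\|^2\Big].$$

For small $h$, iterate this along $m\mapsto m'$. The limit superior of $\|v_m\|^2$ along that subsequence is at most $(H\bar b^2+ch)/((1-\eta)/H-ch)$. Inequality (6) controls the intermediate iterates. Now let $h\to0$. ∎

It remains to select a subsequence with balanced windows. The decision to keep a transition must not depend on its reward or successor, since that would bias the update.

## 3 Our Algorithm

The rule uses a statistic $\Gamma$ with values in the unit ball of a Hilbert space, and it works in epochs of $L$ accepted transitions. Unless stated otherwise, we use the Frobenius inner product and

$$\Gamma(s)=\frac{\phi(s)\phi(s)^\top}{B^2},\qquad L=\Big\lceil\big(8B^2H/\eta\big)^2\Big\rceil. \tag{7}$$

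---

**Algorithm 1:** TD(0) with selective updates

Start *paused*, with $D=0$, $i=0$ and any $x_0$. For each transition $(s_t,a_t,r_t,s'_t)$:

1. Toss a fair coin. On heads, become *active*.
2. Declare the step *eligible* with probability $\rho_t/\bar\rho$.
3. Skip the transition unless the algorithm is active, the step is eligible, and
$$\|D-\Gamma(s_t)\|\le3\sqrt{i+1}. \tag{8}$$
4. If it is not skipped, *accept* it. Perform the next update (5), draw $y\sim q$, and set
$$D\leftarrow D-\Gamma(s_t)+\gamma\Gamma(s'_t)+(1-\gamma)\Gamma(y),\qquad i\leftarrow i+1.$$
5. If $i=L$, set $D=0$ and $i=0$, and pause.

---

Each step takes $O(k^2)$ time and memory. The pauses serve only to make the long-run averages converge. We write $s_{(j)},r_{(j)},s'_{(j)},y_{(j)}$ for the variables of the $j$th acceptance, with $\phi_j=\phi(s_{(j)})$ and $\phi_j'=\phi(s'_{(j)})$.

The test keeps $D$ small by construction. The next lemma shows that it is nevertheless easy to pass.

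**Lemma 3.** *If $i=0$, every state passes (8). If $i\ge1$, let $j$ be the latest acceptance and write*

$$D=Z+\Psi,\qquad \Psi=\gamma\Gamma(s'_{(j)})+(1-\gamma)\Gamma(y_{(j)}).$$

*Then $\|Z\|\le3\sqrt i$, and a state $s$ passes whenever*

$$\langle Z,\Gamma(s)\rangle\ge\langle Z,\Psi\rangle-2. \tag{9}$$

*Proof.* The case $i=0$ follows from $\|\Gamma\|\le1$. Otherwise, $Z$ is the vector tested at the latest acceptance, so $\|Z\|\le3\sqrt i$. Under (9),

$$\|D-\Gamma(s)\|^2=\|Z\|^2+2\langle Z,\Psi-\Gamma(s)\rangle+\|\Psi-\Gamma(s)\|^2\le9i+4+4<9(i+1).\qquad∎$$

Let $\mathcal G_j$ be generated by the time of the $j$th acceptance, all data and algorithmic randomness before that time, and $s_{(j)}$. The vector $Z$ of Lemma 3 is $\mathcal G_j$-measurable.

**Lemma 4.** *Under Assumptions 1 and 3, given the past and $s_t$, step $t$ is eligible with probability $1/\bar\rho$. Given $\mathcal G_j$, the pair $(r_{(j)},s'_{(j)})$ is a transition of the target policy from $s_{(j)}$, and $y_{(j)}$ is an independent draw from $q$.*

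*Proof.* Given the past and $s_t$, the probability that action $a$ is taken and the step is eligible is $\pi(a\mid s_t)/\bar\rho$. The other conditions for acceptance depend only on the past, $s_t$ and an independent coin. ∎

Our first theorem makes no assumption about how the data are generated.

**Theorem 1** (Stability on Every Stream). *Suppose $\mathbb E_q[\phi\phi^\top]=I$ and $\|\phi\|\le B$. Run Algorithm 1 on any stream with rewards in $[-1,1]$, possibly chosen adaptively. Almost surely, either the iterates are eventually constant, or the accepted sequence has balanced windows and*

$$\limsup_j\|\Phi x_j\|_q\le\frac{1+\eta}{1-\gamma}.$$

*Proof.* Assume that infinitely many transitions are accepted. At the end of an epoch, before the reset, $\|D\|\le3\sqrt L+1\le4\sqrt L$. Let $\hat Q$ be the empirical mean of $\phi(y_{(j)})\phi(y_{(j)})^\top$. Over one epoch,

$$\hat\Sigma-\gamma\hat\Sigma'=(1-\gamma)\hat Q-B^2D/L.$$

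By (7), $4B^2/\sqrt L\le\eta(1-\gamma)/2$. Hence every union of complete epochs satisfies

$$\hat\Sigma-\gamma\hat\Sigma'\succeq(1-\gamma)\big(\hat Q-\tfrac\eta2I\big). \tag{10}$$

A window consists of complete epochs and at most $2L$ other indices. For fixed $h$, its matrix $\hat Q$ tends to $I$ by the strong law of large numbers. So the windows are balanced. Apply Lemma 2 with $w=0$, $b_j=r_{(j)}$ and $\xi_j=0$. ∎

**Remark 1.** Theorem 1 applies to linear Q-learning. Take features and $q$ on state–action pairs, make every step eligible, and let the successor be $s_t'$ together with the current greedy action. Up to the factor $1+\eta$, the bound is the range of the true values. Earlier boundedness results for Q-learning without projection or regularization require a particular exploration policy (Meyn, 2024; Liu et al., 2025).

We now show that, on ergodic data, the rule settles on a bounded distribution correction whose fixed point is accurate.

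**Theorem 2** (Convergence and Error Bound). *Under Assumptions 1–3, there are a deterministic $p>0$ and a deterministic distribution $d\le\nu_b/p$ such that, almost surely, the fraction of accepted transitions tends to $p$ and $x_j\to x_d$. Moreover,*

$$\|\Phi x_d-V_\pi\|_q\le\frac{2(1+\eta)}{1-\gamma}\,\varepsilon_\infty,\qquad \|\Phi x_d-V_\pi\|_\infty\le\frac{2(1+\eta)B}{1-\gamma}\,\varepsilon_\infty.$$

*Proof.* **Step 1: the algorithm does not stall.** Let $K$ be the support of the law of $\Gamma(s)$ under $\nu_b$. It is compact, and almost surely it contains every $\Gamma(s_t')$ and every $\Gamma(y)$. Cover $K$ by finitely many open balls of radius $1/(3\sqrt L)$ centred in $K$. Call a time interval a *tour* if, for each ball, it contains an eligible step with $\Gamma(s_t)$ in that ball. Each ball has positive probability, so by ergodicity there are infinitely many disjoint tours.

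Consider an active configuration with $i\ge1$. Choose a ball containing a maximizer of $\langle Z,\cdot\rangle$ on $K$. Since $\|Z\|\le3\sqrt L$, every point of this ball has value within $2$ of the maximum. Since $\Psi$ is a convex combination of points of $K$, every such point satisfies (9). When $i=0$, all states pass. Thus an algorithm that is active at the start of a tour accepts at least once during it.

**Step 2: the selection becomes stationary.** Attach to each step its coin, a uniform variable for eligibility, and a draw from $q$. The enlarged sequence is stationary and ergodic, because the added variables are i.i.d. and independent of the data. Extend it to all integer times. The conditional laws in Assumption 1 extend to the infinite past by martingale convergence.

For some $N$, a block of $N$ steps has positive probability of containing $L$ disjoint tours and no heads. By Step 1, every run started before such a block ends it paused, with $D=0$ and $i=0$. These blocks occur infinitely often in both time directions, and the selection rule does not depend on $x$.

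Letting the starting time tend to $-\infty$ therefore defines acceptance indicators $I_t$ that are jointly stationary and ergodic with the data. The actual run agrees with them after its first such block. Heads and tours recur, so there are infinitely many acceptances and $p=\mathbb P(I_0=1)>0$.

Let $d$ be the law of $s_0$ given $I_0=1$, so that $d\le\nu_b/p$. By the ergodic theorem and the argument of Lemma 4, averages of bounded functions over accepted transitions converge to their expectations under $s\sim d$ followed by a target transition.

**Step 3: convergence and error.** Passing to the limit in (10) shows that this limiting law is balanced. By Lemma 1, $x_d$ exists and is unique. By (1), $J^{-1}\sum_{j\le J}\delta_j(x_d)\phi_j\to0$. Theorem 1 and Lemma 2 with $\bar b=0$ give $x_j\to x_d$.

Let $e=V_\pi-\Phi w^*$. The TD error of $w^*$ splits as

$$\delta(w^*)=\underbrace{r+\gamma V_\pi(s')-V_\pi(s)}_{\xi}+\underbrace{e(s)-\gamma e(s')}_{b}. \tag{11}$$

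Since $\mathbb E[\xi\mid s]=0$, we have $x_d-w^*=\Lambda^{-1}\mathbb E[b\phi]$. By (4),

$$\|x_d-w^*\|\le(1+\eta)H(1+\gamma)\varepsilon_\infty.$$

Adding $\|e\|_q\le H(1-\gamma)\varepsilon_\infty$ proves the first bound. The second follows in the same way from $\|\Phi v\|_\infty\le B\|v\|$ and $B\ge1$. ∎

**Remark 2.** On a trajectory, $s_t$ and $s_t'$ both have law $\nu_b$. Conditioning on acceptance increases second moments by at most a factor $1/p$. Applying (11) to an arbitrary $w$ therefore also gives

$$\|\Phi x_d-\Phi w\|_q\le2(1+\eta)Hp^{-1/2}\,\|V_\pi-\Phi w\|_{\nu_b}.$$

The covering argument gives no useful bound on $p$. A polynomial guarantee needs a further assumption, since realizability and ordinary concentrability do not suffice for any algorithm (Foster et al., 2022; Jia et al., 2024).

**Assumption 4** (Mixing). *For some $\tau\ge1$ and all $t$, the law of $s_{t+\tau}$ given the first $t$ transitions is at least $\nu_b/2$.*

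**Assumption 5** (Half-Space Coverage). *For every set $F=\{s:\langle Z,\Gamma(s)\rangle\ge c\}$, we have $q(F)\le C\nu_b(F)$ and $\sup_sP_\pi(s,F)\le C\nu_b(F)$.*

Assumption 4 holds with $\tau=1$ for independent transitions, and with some $\tau$ for every finite irreducible aperiodic chain. Requiring Assumption 5 for all measurable sets gives the pushforward concentrability of Xie & Jiang (2021), restricted to the target policy. The selection rule uses neither $\tau$ nor $C$.

**Theorem 3** (Dimension-Free Acceptance Rate). *Let Assumptions 1–5 hold, for any statistic $\Gamma$ and any $L\le\infty$. Let $J\ge1$, $\delta\in(0,1)$ and $m=\lceil4C\bar\rho J/\delta\rceil$. With probability at least $1-2\delta$, the first $J$ acceptances occur within*

$$T=\tau m(2+\ln m)\quad\text{steps}. \tag{12}$$

*Proof.* Let $N_j$ be the number of steps from acceptance $j-1$ to acceptance $j$. We claim that

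$$\mathbb P(N_j>l\tau)\le4C\bar\rho/l\qquad\text{for all integers }l\ge1. \tag{13}$$

Proving this inductively in $j$ also shows that all acceptances occur almost surely. For the first acceptance of an epoch, $\mathbb EN_j\le2+\bar\rho\le3\bar\rho$, and (13) follows from Markov's inequality.

Now suppose that acceptance $j$ does not end an epoch. With $Z$ as in Lemma 3, set

$$u(s)=\langle Z,\Gamma(s)\rangle,\qquad G(s)=\nu_b\{u\ge u(s)\},\qquad g=\min\{G(s'_{(j)}),\,G(y_{(j)})\}.$$

Every state whose score is at least $\max\{u(s'_{(j)}),u(y_{(j)})\}$ satisfies (9). So the passing states have $\nu_b$-mass at least $g$.

For $z\ge0$, the set $\{G\le z\}$ is an increasing union of sets $\{u\ge c\}$, each of $\nu_b$-mass at most $z$. It is determined by $\mathcal G_j$. Lemma 4 and Assumption 5 therefore give

$$\mathbb P(g\le z\mid\mathcal G_j)\le2Cz.$$

The passing set does not change until the next acceptance. Look at the steps $\tau,2\tau,\dots,l\tau$ after acceptance $j$. By Assumption 4 and Lemma 4, each is eligible and passing with conditional probability at least $g/(2\bar\rho)$. With $\theta=l/(2\bar\rho)$,

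$$\mathbb P(N_{j+1}>l\tau)\le\mathbb Ee^{-\theta g}=\int_0^\infty\theta e^{-\theta z}\,\mathbb P(g\le z)\,dz\le\frac{2C}{\theta}.$$

This proves (13).

Put $W_j=\lceil N_j/\tau\rceil$. By (13), the probability that some $W_j$ with $j\le J$ exceeds $m$ is at most $\delta$. Summing the same tail bound gives

$$\mathbb E\sum_{j\le J}\min(W_j,m)\le4C\bar\rho J(2+\ln m)\le\delta m(2+\ln m).$$

Markov's inequality completes the proof. ∎

For a finite-sample bound we use the least-squares form of TD. Let $\hat x_J$ solve $\sum_{j\le J}\delta_j(x)\phi_j=0$. Maintaining these equations also costs $O(k^2)$ per step, and they are solved once at the end.

**Theorem 4** (Finite-Sample Guarantee). *Let Assumptions 1–5 hold, with $\Gamma$ and $L$ as in (7). Let $J\ge4B^4/(\eta^2\delta)$ be a multiple of $L$. With probability at least $1-4\delta$, the estimate $\hat x_J$ is well defined, is available after the $T$ steps in (12), and satisfies*

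$$\|\Phi\hat x_J-V_\pi\|_q\le\frac{2(1+\eta)}{1-\gamma}\,\varepsilon_\infty+6B\sqrt{\frac{1+3\varepsilon_\infty}{(1-\gamma)^3J\delta}}.$$

*In particular, if $\varepsilon_\infty=0$, then accuracy $\epsilon$ is reached with probability at least $3/4$ after*

$$T=\tilde O\!\left(\tau\bar\rho\,C\left[\frac{B^2}{(1-\gamma)^3\epsilon^2}+\frac{B^4}{(1-\gamma)^2}\right]\right)\quad\text{transitions}.$$

*Proof.* All empirical means below are over the first $J$ acceptances. The draws $y_{(j)}$ are i.i.d., so $\mathbb E\|\hat Q-I\|_F^2\le B^4/J$. With probability at least $1-\delta$, we have $\hat Q\succeq(1-\eta/2)I$. By (10), the empirical distribution is then balanced.

On this event, (11) gives

$$\hat x_J-w^*=\hat\Lambda^{-1}\hat{\mathbb E}[b\phi]+\hat\Lambda^{-1}\hat{\mathbb E}[\xi\phi].$$

Lemma 1 therefore yields

$$\|\Phi\hat x_J-V_\pi\|_q\le2(1+\eta)H\varepsilon_\infty+4H\,\|\hat{\mathbb E}[\xi\phi]\|. \tag{14}$$

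We next show that balance also controls the noise. Lemma 4 gives $\mathbb E[\xi_j\mid\mathcal G_j]=0$, so

$$\mathbb E\xi_j^2=\mathbb E\big[(r_{(j)}+\gamma V_\pi(s'_{(j)}))^2-V_\pi(s_{(j)})^2\big]\le2H+\mathbb E\big[\gamma V_\pi(s'_{(j)})^2-V_\pi(s_{(j)})^2\big].$$

Pointwise, $|V_\pi^2-(\Phi w^*)^2|\le\varepsilon_\infty(2H+\varepsilon_\infty)\le3H\varepsilon_\infty$. Hence

$$\frac1J\sum_{j\le J}\mathbb E\xi_j^2\le2H+6H\varepsilon_\infty-w^{*\top}\mathbb E[\hat\Sigma-\gamma\hat\Sigma']\,w^*\le2H(1+3\varepsilon_\infty).$$

The last inequality uses (10) and $\mathbb E\hat Q=I$. The vectors $\xi_j\phi_j$ are martingale differences, so

$$\mathbb E\|\hat{\mathbb E}[\xi\phi]\|^2\le2B^2H(1+3\varepsilon_\infty)/J.$$

Apply Markov's inequality in (14), use $4\sqrt2\le6$, and intersect with the event of Theorem 3. For the final statement, take $\eta=1/2$ and $\delta=1/16$. ∎

Three features of this bound deserve comment.

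1. *No stability assumption.* The uncorrected TD matrix may be singular or unstable. It does not appear in the bound.
2. *No second model.* We assume neither Bellman completeness nor a model of the behaviour density or the density ratio.
3. *Coverage affects only the running time.* The error after $J$ acceptances involves none of $C$, $\tau$ and $\bar\rho$.

Matching second moments gives an accurate fixed point, which need not be the on-policy one. A richer statistic removes this remaining difference, at the cost of more memory. Let

$$d_q=(1-\gamma)\sum_{t\ge0}\gamma^t\,qP_\pi^t$$

be the discounted state distribution of the target policy started from $q$.

**Theorem 5** (Exact Distributional Correction). *Let Assumptions 1–3 hold. Suppose that $S$ is a compact metric space, that $\phi$ and $R_\pi$ are continuous, and that $P_\pi$ preserves continuous functions. Let $\Gamma$ be continuous, with $\mu\mapsto\int\Gamma\,d\mu$ injective on probability measures, and take $L=\infty$. Then, almost surely, the empirical distribution of the accepted states converges weakly to $d_q$, and $x_j\to x_{d_q}$.*

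*Proof.* The set $K$ is again compact. Apply Step 1 of Theorem 2 to finite covers with radii tending to zero. Every ball is hit at infinitely many eligible steps, and in each configuration some ball consists of passing points. So there are infinitely many acceptances.

Let $\mu_J$, $\mu_J'$ and $q_J$ be the empirical laws of $s_{(j)}$, $s'_{(j)}$ and $y_{(j)}$. The test (8) gives

$$\Big\|\int\Gamma\,d\big(\gamma\mu_J'+(1-\gamma)q_J-\mu_J\big)\Big\|\le\frac4{\sqrt J}.$$

Use Lemma 4 and the strong law for bounded martingale differences on a countable dense family of continuous functions. Almost surely, $q_J\to q$ weakly and $\mu_J'(f)-\mu_J(P_\pi f)\to0$ for every continuous $f$.

If $\mu_J\to d$ along a subsequence, then $\mu'_J\to dP_\pi$ along it. Injectivity gives $d=\gamma dP_\pi+(1-\gamma)q$, and iterating this identity gives $d=d_q$. By compactness, $\mu_J\to d_q$.

Under $d_q$ we have $\Sigma-\gamma\Sigma'=(1-\gamma)I$. Thus $x_{d_q}$ exists and the accepted sequence has balanced windows. Weak convergence and the martingale strong law give $J^{-1}\sum_{j\le J}\delta_j(x_{d_q})\phi_j\to0$. Lemma 2 completes the proof. ∎

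The feature map of a Gaussian kernel on a compact Euclidean set is one admissible statistic. Theorem 3 still applies. Under pushforward concentrability, the acceptance rate is therefore within logarithmic and mixing factors of the worst-case rate of a rejection sampler that knows $d_q/\nu_b$.

## 4 Examples & Lower Bounds

### 4.1 Discrete Domain

We adapt the example of Tsitsiklis & Van Roy (1996). There are two states, with a single feature proportional to $(1,2)$, and action $a\in\{1,2\}$ moves to state $a$. The behaviour policy is uniform, the target always takes action $2$, and $q$ is uniform.

Here $\nu_b=q$, so the exact correction $q/\nu_b$ equals one. The resulting TD matrix is a positive multiple of

$$(1-2\gamma)+2(2-2\gamma)=5-6\gamma.$$

The mean dynamics are unstable for $\gamma>5/6$. At $\gamma=5/6$, equation (1) does not determine $x$, so least-squares and gradient methods fail too. Assumptions 1–5 hold with $C=\bar\rho=\tau=2$, so Theorems 2 and 4 apply for every $\gamma<1$.

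### 4.2 Continuous Domain

Let $S=[0,1]$ and $s'=(s+a)/2$ with $a\in\{0,1\}$. The behaviour policy is uniform, so $\nu_b$ is Lebesgue measure. Take $q=\nu_b$ and let the target always choose $0$.

The target's stationary distribution is a point mass, so no stationary density ratio exists. The density of $d_q$ is at least $(1-\gamma)(2\gamma)^t$ on $[0,2^{-t}]$, so its second moment is infinite when $2\gamma^2>1$. Nevertheless, for any bounded features normalized as in Assumption 2, Theorem 2 gives a convergent correction with bounded weights.

### 4.3 Lower Bounds

The following bounds concern independent transitions and apply to every estimator, even one that knows $\nu_b$. Part (a) uses a hidden subset in the manner of Foster et al. (2022). Part (b) uses the construction of Azar et al. (2013).

**Theorem 6.** *Let $\gamma\ge1/2$ and let $C\ge2$ be an integer. Consider finite problems with independent transitions that satisfy Assumptions 1–5, with $k=B=\tau=\bar\rho=1$ and pushforward concentrability $C$. Let $\hat V$ be any estimator based on $T$ transitions.*

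*(a) For every $T$, there is a problem with $\varepsilon_\infty=1/2$ on which, with probability at least $1/3$,*

$$\|\hat V-V_\pi\|_q\ge\frac{2(\gamma-1/C)}{1-\gamma}\,\varepsilon_\infty.$$

*(b) If $\epsilon\le H/24$ and $T\le CH^3/(5184\,\epsilon^2)$, there is a problem with $\varepsilon_\infty=0$ on which $\|\hat V-V_\pi\|_q>\epsilon$ with probability at least $1/3$.*

*Proof.* (a) Take $n$ states, with $n$ a multiple of $C$. Let $\nu_b=q$ be uniform and $\phi\equiv1$. Choose a set $U$ of size $n/C$ and a sign $\sigma$. Every state moves to a uniform state of $U$. Rewards are $\pm1$, with mean $\sigma(1-1/C)$ on $U$ and $-\sigma/C$ outside it. Then

$$V_\pi=\sigma(1-1/C)H\ \text{ on }U,\qquad V_\pi=\sigma(\gamma-1/C)H\ \text{ outside }U.$$

These values differ by one, so $\varepsilon_\infty=1/2$.

Let $U$ be uniformly random. For either sign, the observed rewards are independent fair signs. The $2T$ observed states are distinct with probability at least $1-2CT^2/n$. Given that they are distinct, and given the rewards, they form a uniformly random tuple by symmetry. So the total variation distance between the data laws for the two signs tends to zero as $n\to\infty$.

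The error is at least $(\gamma-1/C)H$ whenever $\sigma\,\mathbb E_q\hat V\le0$. For one of the signs, this event has probability at least $1/2-o(1)$. For large $n$, some fixed $U$ gives the claim.

(b) Take states $\{0,1\}$, with $\nu_b(0)=1/C$, $q$ concentrated on $0$, and $\phi$ the indicator of $0$. State $1$ is absorbing with reward zero. State $0$ has reward one, stays in place with probability $z$, and otherwise moves to $1$. Thus $V_\pi=\phi/(1-\gamma z)$.

Compare $z=\gamma$ with $z=\gamma+\Delta$, where $\Delta=24\epsilon/H^2\le1-\gamma$. On this interval the derivative of $V_\pi(0)$ is at least $H^2/8$, so the two values differ by at least $3\epsilon$. The Kullback–Leibler divergence between the data laws is at most

$$\frac{T\Delta^2}{C\gamma(1-\gamma)}\le\frac{1152\,T\epsilon^2}{CH^3}\le\frac29.$$

By Pinsker's inequality, their total variation distance is at most $1/3$. The two failure probabilities therefore sum to at least $2/3$. ∎

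For large $C$, no estimator whose sample size is independent of the number of states can improve the factor $2/(1-\gamma)$ beyond $2\gamma/(1-\gamma)$. The dependence of Theorem 4 on $C$, $1-\gamma$ and $\epsilon$ is optimal up to a logarithm.

## 5 Conclusion & Future Work

We have shown that a state-distribution correction removes the instability of off-policy linear TD prediction, and that it can be found without modelling any density. Matching the second moments of updated and bootstrapped features suffices, and an online test enforces this match. Stability holds on every stream, while coverage determines how many transitions are kept.

Three questions remain open. First, our rule uses $O(k^2)$ memory, and we do not know whether $O(k)$ memory permits a dimension-free acceptance rate. Second, Assumption 5 is strong for nearly deterministic dynamics on large state spaces, and it would be useful to find the weakest condition that gives a polynomial acceptance rate. Third, for Q-learning we have proved only boundedness, which leaves convergence to a good policy unresolved.

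## References

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

A. A. Borovkov. *Ergodicity and Stability of Stochastic Processes*. Wiley, 1998.

R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.

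R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

A. Hallak and S. Mannor. Consistent on-line off-policy evaluation. *ICML*, 2017.

Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

J. Z. Kolter. The fixed points of off-policy TD. *NeurIPS*, 2011.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

X. Liu, Z. Xie, and S. Zhang. Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set. *ICML*, 2025.

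T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

S. Meyn. The projected Bellman equation in reinforcement learning. *IEEE Transactions on Automatic Control*, 2024.

M. Roderick, G. Manek, F. Berkenkamp, and J. Z. Kolter. Projected off-policy Q-learning (POP-QL) for stabilizing offline reinforcement learning. arXiv:2311.14885, 2023.

E. N. S. V. Sowmya, A. Kesari, and A. G. Joseph. Mitigating steady-state bias in off-policy TD learning via distributional correction. *Transactions on Machine Learning Research*, OpenReview QLZAHgiowr.

R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.

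J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026a.

L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026b.

M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
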